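# The Redundancy of Nearest-Neighbour Classifiers: How Far a Prior Can Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graepel and Herbrich bound the risk of the $K$-nearest-neighbour classifier ($K$-NN) by its prior mass, which they estimate from the number of redundant training examples. They ask how these quantities depend on $K$ and whether they can guide model selection. We answer both questions, with exact leading constants, for smooth problems in $\mathbb R^d$, $d\ge2$. The smallest subsample of $m$ examples that reproduces $K$-NN has size of order $m(K^{-1/2}+(K/m)^{1/d})$, with a constant given by the maximum of a Gaussian field over a ball. The maximum of the same field over a sphere gives a lower bound on the complexity term for every prior, even one built from the unlabelled sample. The flat prior over labellings attains this lower bound. Hence the published complexity term can be lowered by a factor of order $\log m$ and no further. Minimising the bound selects $K$ of order $m^{2/(d+2)}$.

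## 1 Introduction

The *$K$-nearest-neighbour* classifier lets the $K$ training objects closest to a test object vote on its label. Its risk is well understood. For twice differentiable problems in $\mathbb R^d$ and $m$ training examples, the expected excess over the Bayes risk is asymptotically $B_1/K+B_2(K/m)^{4/d}$. When $B_2>0$, the best $K$ therefore has order $m^{4/(d+4)}$ (Hall, Park and Samworth 2008; Samworth 2012). For Lipschitz problems, $K$ of order $m^{2/(d+2)}$ gives the minimax rate (Audibert and Tsybakov 2007; Chaudhuri and Dasgupta 2014).

These results involve the unknown distribution. Graepel and Herbrich (2021) propose instead a guarantee that is evaluated on the sample. It depends on the prior mass of the hypotheses that agree with $K$-NN *everywhere*. They estimate this mass from the number $r_K$ of *redundant* examples, which can be deleted together without changing any prediction. They leave open how the mass and the redundancy vary with $K$, whether this explains a preference for $K>1$, and how $r_K$ might be estimated.

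We determine both quantities, and with them the limit of this approach. For two explicit functions $\Psi_{\mathbb B}$ and $\Psi_{\mathbb S}$, each of order $K^{-1/2}+(K/m)^{1/d}$, we prove that
$$m-r_K\sim m\,\Psi_{\mathbb B}(K),\qquad \log_2\frac1{\text{prior mass}}\ \ge\ (1-o(1))\,m\,\Psi_{\mathbb S}(K).$$
The inequality holds for every prior that is chosen without seeing the labels, and the flat prior attains it. Both functions are strictly convex in $\log K$. The best bound of this form exceeds the Bayes risk by an explicit multiple of $m^{-1/(2d+4)}$.

Exact reduction of a training set has been studied for $K=1$ under the name of *relevant points* (Bremner et al. 2005; Eppstein 2022). The closest result is due to Rohrer and Weber (2023), who show that in general position the relevant points form the unique smallest equivalent subsample. Our Lemma 1 extends their bisector argument to all $K$. Consistent subsets, which need only reproduce the training labels, are a different notion (Gottlieb, Kontorovich and Nisnevitch 2014). Hanneke and Kontorovich (2018) show that agnostic compression bounds are tight for specially built schemes, whereas we ask how well a given classifier compresses. The scale $K^{-1/2}+(K/m)^{1/d}$ is the width of the *effective boundary* in the risk analysis of Chaudhuri and Dasgupta (2014). Nikolaou (2026) considers the entropy of a single $K$-NN prediction. We know of no earlier asymptotics for the exact compression size or the prior mass of the whole $K$-NN classifier.

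Section 2 recalls the bound, and Section 3 identifies the examples that the decision boundary forces us to keep. Section 4 provides the Gaussian limit used to count them. We obtain the redundancy in Section 5, treat arbitrary priors in Section 6, and optimise over $K$ in Section 7.

Balls $B(x,t)$ are closed. We write $\mathbb B$ for the unit ball, $\mathbb S$ for the unit sphere and $\omega$ for the volume of $\mathbb B$. Logarithms are natural unless a base is shown.

## 2 Redundancy in the PAC-Bayesian framework

Fix $d\ge2$, and let the object space $\mathcal O\subset\mathbb R^d$ be compact and convex with non-empty interior. The iid training sample $Z$ consists of objects $O=(x_1,\dots,x_m)$ and labels $\mathbf y\in\{-1,+1\}^m$. Let $f$ be the density of the objects and put $\eta(x)=\mathbf E[Y\mid X=x]$. We assume throughout that

- $f$ and $\eta$ are continuously differentiable on $\mathcal O$, and $f>0$ there;
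- the Bayes boundary $\Sigma=\{\eta=0\}$ is non-empty and lies in the interior of $\mathcal O$, and $\nabla\eta\ne0$ on $\Sigma$.

In particular, $\{|\eta|\le t\}$ has volume of order $t$ for $0<t\le1$. We write $R$, $R_{\rm emp}$ and $R^*$ for the risk, the empirical risk and the Bayes risk.

The number $K$ is always odd. Let $N_K(x)$ index the $K$ objects nearest to $x$, with ties broken by index. In a sample of fewer than $K$ examples, all examples vote. A labelling $\alpha\in\{-1,+1\}^m$ defines a vote and a classifier,
$$v_\alpha(x)=\sum_{i\in N_K(x)}\alpha_i,\qquad g_\alpha=\operatorname{sign}v_\alpha .$$
The $K$-NN classifier is $g=g_{\mathbf y}$, with vote $v=v_{\mathbf y}$. Let $n_K=m-r_K$ be the size of the smallest subsample whose $K$-NN classifier equals $g$ on all of $\mathcal O$.

By a *prior* we mean a probability distribution $\pi$ over classifiers. It may depend on $m$, $K$, the objects $O$ and the true distribution, but not on the observed labels. A prior over coefficient vectors induces such a distribution, and $\pi(g)$ is then the total mass of the vectors that represent $g$. Following McAllester (1998), the bounds in question have the form
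$$R_{\rm emp}(g)+\sqrt{\frac{\Gamma+\log(1/\delta)}{2m}},\qquad \Gamma=\Gamma_\pi=\log\frac1{\pi(g)}. \tag{1}$$
Graepel and Herbrich use a prior with sparsity $S\in[0,1)$, and their equation (12) replaces $\Gamma_\pi$ by the estimate
$$\Gamma_S=n_K\log\frac2{1-S}+r_K\log\frac2{1+S}+\log(1-S^m). \tag{2}$$
Their Theorems 4 and 5 print an additional factor $m$ on the last term, which we read as a misprint.

McAllester's theorem does not directly cover priors that depend on $O$, although bounds of the order given by (2) follow from sample compression (Graepel, Herbrich and Shawe-Taylor 2005). We study the *value* of (1). We neither use nor claim its distribution-free validity for such priors.

## 3 The decision boundary of $K$-NN

Almost surely the objects are in general position: they are distinct, distinct pairs have distinct bisecting hyperplanes, no four lie on a circle, and no $d+2$ lie on a sphere. We assume this from now on.

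An interior point of $\mathcal O$ is *regular* if it lies on no bisector. It is a *crossing* if it lies on exactly one bisector and $g$ locally has opposite signs on the two sides. The two examples defining that bisector are *pivotal*, and the $K+1$ examples nearest to a crossing are *essential*. These notions depend only on $O$ and the function $g$.

**Lemma 1.** *(a) Every subsample, possibly relabelled, whose $K$-NN classifier is $g$ contains all essential examples and has the original labels on all pivotal examples.*

*(b) If $g$ takes both signs at regular points of a connected open set $U\subset\mathcal O$, then $U$ contains a crossing.*

*Proof.* Let $b$ be a crossing on the bisector of $x_i$ and $x_j$. Near $b$, the order of the distances changes only by the exchange of $i$ and $j$. A subsample can therefore change its prediction there only if it contains both examples at ranks $K$ and $K+1$. This also applies to $Z$ itself. Thus both samples contain exactly $K-1$ objects closer to $b$ than $x_i$, and these must be the same objects.

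Their labels have an even sum, and a change of sign requires this sum to be zero. Hence the label of $x_i$ equals the value of $g$ on the side nearer to $x_i$, and likewise for $x_j$. This proves (a).

For (b), remove from $U$ all intersections of two bisectors. These have codimension at least two, so the remainder is connected. If there were no crossing, the restriction of $g$ to regular points would extend to a locally constant function on the remainder, and would be constant. ∎

## 4 The Gaussian limit of the vote

Fix $0<\beta<1/(2d+4)$, and let $\mathcal K$ be the set of odd integers in $[m^\beta,m^{1-\beta}]$. Until Section 7 we take $K\in\mathcal K$. Constants $c,C$ and all asymptotic notation may depend on $\beta$ and the distribution, but are uniform in $K$. Inequalities are asserted for large $m$. Put
$$h=(K/m)^{1/d},\qquad w=h+K^{-1/2},\qquad \rho(x)=h\,(\omega f(x))^{-1/d},\qquad \varepsilon=1/\log m .$$
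Then $m^{-1/(d+2)}\le w\le m^{-c}$, so $w$ is smaller than every fixed power of $\varepsilon$.

Let $W$ be the continuous centred Gaussian field on $\mathbb R^d$ with covariance
$$\mathbf E\,W(u)W(u')=\operatorname{vol}\big(B(u,1)\cap B(u',1)\big)/\omega .$$
Its law is invariant under orthogonal maps and under a change of sign. For $M\in\{\mathbb B,\mathbb S\}$ define
$$\Psi_M(K)=2\int_\Sigma f(s)\;\mathbf E\max_{u\in M}\left(\rho(s)\,u_1+\frac{W(u)}{\sqrt K\,|\nabla\eta(s)|}\right)ds, \tag{3}$$
where $ds$ is surface measure.

The function $F(a,b)=\mathbf E\max_{u\in M}(au_1+bW(u))$ is convex, positively homogeneous and even in each argument. It is therefore non-decreasing in each argument on $[0,\infty)^2$. Since $F(1,0)$ and $F(0,1)$ are finite and positive, $\Psi_M(K)$ has order $w$.

We say that a statement holds *typically* if it fails with probability $O(m^{-3})$. It then holds for all $K$ at once with probability $1-O(m^{-2})$. We use three standard tools.

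1. For a VC class of sets and $m$ iid draws from $P$, typically every set $A$ in the class receives
$$mP(A)+O\big(\sqrt{mP(A)\log m}+\log m\big) \tag{4}$$
draws (Boucheron, Bousquet and Lugosi 2005, Section 5.1). We apply this, for each label, to balls, axis-parallel cubes, intersections of a ball with a cube, and spherical shells.
2. Consider a uniformly bounded, suitably measurable VC class of functions, and the empirical process of $n$ draws from a law $P_n$. The second moment of its supremum norm is bounded uniformly in $n$ and $P_n$. If $P_n\to P$ in total variation, the process converges weakly in the supremum norm to the $P$-Brownian bridge (van der Vaart and Wellner 1996, Sections 2.8 and 2.14).
3. In the *Poisson model* the sample size is Poisson with mean $m$, and disjoint regions are independent. An event of probability $q$ in this model has probability $O(q\sqrt m)$ at sample size exactly $m$.

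Let $N(A)$ be the number of objects in $A$, and let $V(A)$ be the sum of their labels. Let $\tau(x)$ be the distance from $x$ to its $K$th neighbour, and put $B_x=B(x,\tau(x))$. General position gives $K\le N(B_x)\le K+d$. By (4) and the convexity of $\mathcal O$, typically
$$ch\le\tau(x)\le Ch,\qquad |v(x)/K-\eta(x)|\le Cw\sqrt{\log m}\qquad\text{for all }x\in\mathcal O. \tag{5}$$

Define the bands $T_j=\{x\in\mathcal O:|\eta(x)|\le jw\log m\}$ for $j=1,2$. Outside $T_1$ we have $g=\operatorname{sign}\eta$ and $|v|>wK$. Both bands stay a fixed distance from the boundary of $\mathcal O$. Hence, for $z\in T_2$, $|x-z|=O(h)$ and $1/2\le t\le2$, (4) gives
$$N\big(B(x,t\rho(z))\big)=K\big(t^d+o(\varepsilon)\big),\qquad \tau(x)=(1+o(\varepsilon))\rho(z). \tag{6}$$

For $z\in T_2$, let $\mathcal B_z(u)$ be the family of balls $B(z+\rho(z)u',\rho(z)t)$ with $|u'-u|\le\varepsilon$ and $|t-1|\le\varepsilon$. We call a point $z\in T_2$

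- *$M$-split* if there are $u^+,u^-\in M$ such that $V>0$ on all of $\mathcal B_z(u^+)$ and $V<0$ on all of $\mathcal B_z(u^-)$;
- *$M$-close* if $|V(B)|\le2\varepsilon wK$ for some $u\in M$ and some $B\in\mathcal B_z(u)$.

Our lower bounds will count split objects, and our constructions will pay only for close objects.

**Lemma 2.** *Typically at least $(1-o(1))m\Psi_M(K)$ training objects are $M$-split, and at most $(1+o(1))m\Psi_M(K)$ are $M$-close.*

*Proof.* We work in the Poisson model. By the Mecke formula, each count has mean $m\int_{T_2}p(z)f(z)\,dz$. Here $p(z)$ is the probability that $z$ has the property after an example is inserted at $z$. The insertion changes each $V(B)$ by at most one. To find the means uniformly in $K$, it suffices to treat sequences $(m,K)$ along which $h/w$ converges to some $a\in[0,1]$.

*The local limit.* Let $z\to s\in\Sigma$ with $\eta(z)=\theta w$, where $\theta$ is fixed. Consider the balls $B=B(z+\rho(z)u,\rho(z)t)$ with $|u|\le2$ and $1/2\le t\le2$. Expanding $\eta$ to first order gives, uniformly,
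$$\frac{\mathbf EV(B)}{wK}\to t^d\Big(\theta+a(\omega f(s))^{-1/d}\langle\nabla\eta(s),u\rangle\Big).$$

The window $B(z,4\rho(z))$ holds a Poisson number $n$ of examples, with $\mathbf En\sim4^dK$. After rescaling they are iid from a law $P_m$. This law converges in total variation to that of a uniform object with an independent fair label. Writing $\mathbb G_n$ for their empirical process, we have
$$V(B)-\mathbf EV(B)=\sqrt n\,\mathbb G_n(y1_B)+(n-\mathbf En)\,P_m(y1_B). \tag{7}$$
The last term is uniformly $o(\sqrt K)$ in probability. By the second tool, $(V-\mathbf EV)/\sqrt K$ converges to a continuous Gaussian field in $(u,t)$, whose restriction to $t=1$ is $W$. Thus $V/(wK)$ converges to a continuous field that equals $\theta+\zeta_s(u)$ at $t=1$, where
$$\zeta_s(u)=a(\omega f(s))^{-1/d}\langle\nabla\eta(s),u\rangle+(1-a)W(u).$$
Since $\varepsilon\to0$, it follows that
$$\liminf p_{\rm split}(z)\ge\mathbf P\big[\min_M\zeta_s<-\theta<\max_M\zeta_s\big],$$
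$$\limsup p_{\rm close}(z)\le\mathbf P\big[\min_M\zeta_s\le-\theta\le\max_M\zeta_s\big].$$
Both right-hand sides integrate over $\theta\in\mathbb R$ to $\mathbf E[\max_M\zeta_s-\min_M\zeta_s]$. By symmetry this equals $2\,\mathbf E\max_M\zeta_s$.

*Integration.* Now take any $z\in T_2$ with $\eta(z)=\theta w$ and $|\theta|\ge C$. Every $\mathbf EV(B)$ above has the sign of $\theta$ and modulus at least $c|\theta|wK$. Either property therefore forces some $V(B)$ to deviate from its mean by $c|\theta|\sqrt K$. By (7) and the second tool, $\mathbf E\sup_B|V(B)-\mathbf EV(B)|^2\le CK$. Hence $p(z)\le C/(1+\theta^2)$ throughout $T_2$.

Cover $\Sigma$ by finitely many charts in which $\eta$ is a coordinate. In these charts $dz=(1+o(1))\,w\,d\theta\,ds/|\nabla\eta(s)|$. Apply Fatou's lemma to the split count and its dominated reverse form to the close count. After division by $mw$, the lower limit of the first mean is at least, and the upper limit of the second is at most,
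$$2\int_\Sigma\frac{f(s)}{|\nabla\eta(s)|}\,\mathbf E\max_M\zeta_s\,ds=\lim\frac{\Psi_M(K)}w .$$
The equality uses the rotation invariance of $W$. The bound on $p$ also shows that both means are $O(mw)$.

*Concentration.* Partition space into cubes of side $h$, and truncate the count in each cube at $CK$. For large $C$, Poisson tail bounds show that this changes the total with probability $O(m^{-4})$ and changes its mean by $o(1)$. The count in a cube depends only on examples within distance $O(h)$. The cubes thus fall into $O(1)$ classes, each with independent counts.

By Bernstein's inequality, the total deviates from its mean by $O(\sqrt{Kmw\log m}+K\log m)$, except with probability $O(m^{-4})$. This deviation is $o(mw)$, because $K/(mw)\le h^{d-1}\le m^{-\beta/2}$. The third tool transfers the result to sample size $m$. ∎

**Lemma 3.** *Typically every $\mathbb B$-split training object is essential, and every $\mathbb S$-split training object is pivotal.*

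*Proof.* Let $z=x_i$ be split, and write $\rho=\rho(z)$. If $x$ is regular and within $\varepsilon\rho$ of $z+\rho u^\pm$, then (6) gives $B_x\in\mathcal B_z(u^\pm)$, so $g(x)=\pm1$.

For $M=\mathbb B$, let $U$ be the open ball about $z$ of radius $(1-\varepsilon/2)\rho$. It contains regular points of both kinds, and hence a crossing. By (6), $z$ is among the $K$ nearest neighbours of every point of $U$. Thus $z$ is essential.

For $M=\mathbb S$, note that $x_j$ is closer than $z$ to $z+tu$, where $u\in\mathbb S$ and $t>0$, exactly when
$$t>t_j(u):=\frac{|x_j-z|^2}{2\langle u,x_j-z\rangle_+}\in(0,\infty].$$
Let $t_{(k)}(u)$ be the $k$th smallest of these values over $j\neq i$. It is continuous in $u$. Applying (6) to the balls $B(z+tu,t)$ shows that $t_{(K-1)}$ and $t_{(K+1)}$ are uniformly $(1+o(\varepsilon))\rho$. Define the open set
$$U=\{z+tu:\ u\in\mathbb S,\ t_{(K-1)}(u)<t<t_{(K+1)}(u)\}.$$
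At its regular points, $z$ has rank $K$ or $K+1$.

The ray in direction $u$ misses $U$ only if three of the $t_j(u)$ coincide. The ray then contains the centre of a sphere through $z$ and three other objects. Four coplanar objects have no such centre, since they do not lie on a circle. For four other objects the centres form an affine subspace of codimension three. The exceptional directions therefore lie in finitely many linear subspaces of codimension at least two, and the remaining directions form a connected dense subset of $\mathbb S$.

Over these directions, $U$ consists of intervals with continuously varying midpoints, so $U$ is connected. By density it contains regular points within $\varepsilon\rho$ of each of $z+\rho u^\pm$. Hence it contains a crossing. The pivotal pair of that crossing occupies ranks $K$ and $K+1$ nearby, so it includes $z$. ∎

## 5 The number of redundant examples

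Lemmas 1–3 give $n_K\ge(1-o(1))m\Psi_{\mathbb B}(K)$. For the converse we have to reproduce $g$ everywhere. The difficulty is that the essential examples have almost fair labels. If they alone were kept, distant test objects would be classified by these noisy votes. We shield them with a thin layer of examples whose labels agree with $g$.

*The construction.* Take a typical sample. Let $D$ be the set of points of $\mathcal O$ at which $g$ is not locally constant. It is closed, non-empty and contained in $T_1$. For $b\in D$ and $x$ sufficiently near $b$, all $K$ neighbours of $x$ lie in $B_b$, so $|v(x)-V(B_b)|\le d$. Votes of both signs occur near $b$, and therefore $|V(B_b)|\le d$.

Define the 1-Lipschitz function
$$\phi(x)=\min_{b\in D}\big(|x-b|-\tau(b)\big),\qquad x\in\mathbb R^d.$$
Partition $\mathbb R^d$ into cubic *blocks* of diameter $\ell=\varepsilon^2h$. A *core* block is one that meets $\{\phi\le0\}$, so $\phi\le\ell$ on every core block. We keep

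- every example in a core block, and
- every example with $\phi(x_i)\le6\ell$ and $y_i=g(x_i)$.

A kept object $z$ satisfies $|z-b|\le\tau(b)+6\ell$ for some $b\in D$. Thus $z\in T_2$, and by (6) the ball $B_b$ shows that $z$ is $\mathbb B$-close. By Lemma 2 we keep at most $(1+o(1))m\Psi_{\mathbb B}(K)$ examples.

*The classifier is unchanged.* Fix $x\in\mathcal O$ and suppose, by symmetry, that $g(x)=+1$. Let $t\ge\tau(x)$ be the distance from $x$ to its $K$th nearest kept example, and put $B=B(x,t)$. For each $b\in D$ the ball $B_b$ contains at least $K$ kept examples, so
$$t\le|x-b|+\tau(b)\qquad\text{for all }b\in D. \tag{8}$$

If $p\in B\cap\mathcal O$ and $\phi(p)>0$, then $g(p)=+1$. Otherwise the segment from $x$ to $p$ would contain some $b\in D$, and we would have $|x-p|>|x-b|+\tau(b)\ge t$. This has two consequences:

(i) every kept example in $B$ outside the core blocks is positive;

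(ii) every positive example in $B$ with $\phi\le6\ell$ is kept.

If $\phi\le6\ell$ throughout $B$, then by (ii) the positive majority in $N_K(x)$ is kept. Deleting other examples cannot worsen their ranks, so the prediction remains $+1$. If no core block meets $B$, the prediction is $+1$ by (i).

It remains to treat the case in which $\phi(q_0)>6\ell$ for some $q_0\in B$, and $J\ge1$ core blocks meet $B$. Let $Q$ be one of them and choose $p\in Q\cap B$. We first find $q\in B$ with $|q-p|=O(h)$ and $\phi(q)>6\ell$. Put $\bar\tau=\max_{\mathcal O}\tau$. If $t\le3\bar\tau$, take $q=q_0$. Otherwise let $q$ be the point of $B(x,t-3\bar\tau)$ nearest to $p$. For every $b\in D$, (8) then gives
$$|q-b|-\tau(b)\ge|x-b|-t+3\bar\tau-\tau(b)\ge\bar\tau>6\ell .$$

Since $\phi(p)\le\ell$, the segment from $p$ to $q$ contains a point $p'$ with $\phi(p')=4\ell$. The set $B\cap B(p',2\ell)$ contains a ball $A_Q$ of radius $\ell$, and $2\ell\le\phi\le6\ell$ on $A_Q$. This ball avoids all core blocks and lies in $T_2$. By (4) it contains at least $c\varepsilon^{2d}K$ positive examples, and by (ii) they are all kept.

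Each $A_Q$ lies within $O(h)$ of its block, so any example belongs to at most $C\varepsilon^{-2d}$ of these balls. Core blocks also lie in $T_2$, so (4) gives $|V(Q\cap B)|\le CKw\log m$. Using (i), the labels of the kept examples in $B$ therefore sum to at least
$$JK\big(c\varepsilon^{4d}-Cw\log m\big)>d .$$
Tie-breaking excludes at most $d$ of them, so the prediction is again $+1$. We have proved the following.

**Theorem 1.** *With probability $1-O(m^{-2})$, uniformly over $K\in\mathcal K$,*
$$m-r_K=(1+o(1))\,m\,\Psi_{\mathbb B}(K).$$
*The number of essential examples has the same asymptotic value.*

The second statement provides an estimate of the redundancy that needs no search over subsamples. For fixed $d$ and a polytope $\mathcal O$, the essential examples can be listed in polynomial time from the arrangement of bisectors.

We can now evaluate (2). With $p=(1-S)/2$, its first two terms are $-n_K\log p-r_K\log(1-p)$, and its last term lies between $\log p$ and $0$. Since $n_K\to\infty$ and $n_K/m\to0$, minimising over $p$ gives
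$$\inf_S\Gamma_S=(1+o(1))\,m\,\Psi_{\mathbb B}(K)\log\frac1{\Psi_{\mathbb B}(K)}. \tag{9}$$
Thus the published complexity term has order $mw\log m$, even when the sparsity is chosen with hindsight.

## 6 The general case of an arbitrary prior

A different prior, or a more careful count of the equivalent hypotheses, might improve on (9). We first bound the possible gain and then show that the bound is attained.

*A lower bound for every prior.* Given $O$, the random classifier $g$ takes finitely many values. Let $P_O$ be its conditional law. By Lemma 1, $g$ determines the pivotal examples and their labels. Labels are independent given $O$, and in $T_2$ either label has probability at most $1/2+w\log m$. If $L$ pivotal objects lie in $T_2$, it follows that
$$P_O(g)\le(1/2+w\log m)^L .$$
For any prior $\pi$ we have $\mathbf E[\pi(g)/P_O(g)\mid O]\le1$. Markov's inequality shows that typically
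$$\pi(g)\le m^3P_O(g). \tag{10}$$
This step is the no-hypercompression argument of Barron (1985). Lemmas 2 and 3 give $L\ge(1-o(1))m\Psi_{\mathbb S}(K)$, and so
$$\Gamma_\pi\ge(\log2-o(1))\,m\,\Psi_{\mathbb S}(K). \tag{11}$$

*A large family of labellings.* The *flat prior* is the law of $g_\alpha$ for $\alpha$ uniform on $\{-1,+1\}^m$. It corresponds to $S=0$, where (2) gives only $m\log2$. To show that it attains (11), we construct many labellings that represent $g$.

Divide the blocks of Section 5 into congruent cubic *cells* of diameter $\kappa h$, with $\kappa$ of order $K^{-1/(4d)}$, and ignore cells without objects. There are $O(mK^{-3/4})$ cells. Put $\sigma=w^{2/3}$. Call a cell $Q$ *near* if $|\eta|\le\sigma$ on $Q\cap\mathcal O$, and *far* otherwise. A near cell lies inside $\mathcal O$. By (4) it holds of order $K^{3/4}$ objects, and for $x\in Q$,
$$V(Q)/N(Q)=\eta(x)+O\big(h+K^{-3/8}\sqrt{\log m}\big)=\eta(x)+o(\sigma). \tag{12}$$

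Assign each cell a target sum $s_Q$. For a near cell, let $s_Q=V(Q)$. On a far cell $\eta$ has constant sign. Give $s_Q$ this sign, and let $|s_Q|$ be the least integer that is at least $\sigma N(Q)$ and has the parity of $N(Q)$. In both cases $|s_Q|\le2\sigma N(Q)+2$.

Call a block, and each of its cells, *frozen* if the block meets the sphere $\partial B_x$ for some $x\in\mathcal O$ with $|v(x)|\le\varepsilon wK$. Such an $x$ lies in $T_1$, so frozen cells lie in $T_2$ and are near. By (6), the ball $B_x$ shows that every object in the block is $\mathbb S$-close. Hence at most $(1+o(1))m\Psi_{\mathbb S}(K)$ objects are frozen.

Let $\mathcal L$ be the set of labellings that equal $\mathbf y$ on frozen cells and have sum $s_Q$ on every other cell. The standard entropy estimate for binomial coefficients gives
$$\log\binom n{(n+s)/2}\ge n\log2-\frac{s^2}n-\log(n+1).$$
Summed over the unfrozen cells, the last two terms contribute $O(m\sigma^2+mK^{-3/4}\log m)=o(mw)$. Therefore
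$$\log_2|\mathcal L|\ge m-(1+o(1))\,m\,\Psi_{\mathbb S}(K). \tag{13}$$

*Most of these labellings represent $g$.* Let $p_Q(x)$ be the fraction of the objects of $Q$ that are indexed by $N_K(x)$. It is $0$ or $1$ unless $Q$ meets $\partial B_x$. The cells that do so lie in a shell of thickness $2\kappa h$, which holds $O(\kappa K)$ objects by (4). Moreover, there are only $O(m^{2d})$ distinct sets $N_K(x)$, since $N_K$ is constant on each face of the arrangement of bisectors.

We claim that typically, for every $x$ and every union $U$ of blocks,
$$\Big|\sum_{Q\subset U}\ \sum_{i:\,x_i\in Q}\big(1[i\in N_K(x)]-p_Q(x)\big)\,y_i\Big|\le\varepsilon^2wK. \tag{14}$$
Uniformity in $U$ is needed because the frozen blocks depend on the labels.

To prove (14), condition on objects whose counts satisfy (4). The coefficients of the $y_i$ lie in $[-1,1]$, sum to zero in each cell, and vanish for all but $O(\kappa K)$ indices. Since $\eta$ varies by $O(\kappa h)$ on a cell, the sum has mean $O(\kappa^2hK)$. By Hoeffding's inequality it deviates from its mean by more than $\varepsilon^2\sqrt K$ with probability at most $2\exp(-c\varepsilon^4/\kappa)$. For each $x$ only $O(\varepsilon^{-2d})$ blocks matter, so there are $\exp(O(\log^{2d}m))$ distinct sums. As $1/\kappa$ is at least a positive power of $m$, a union bound proves (14).

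Now fix a typical sample and draw $\alpha$ uniformly from $\mathcal L$. The cells are independent, and Hoeffding's moment generating function bound also holds for sampling without replacement (Hoeffding 1963, Theorem 4). Only cells meeting $\partial B_x$ contribute randomness to $v_\alpha(x)$. The same calculation shows that, with probability at least $1/2$,
$$|v_\alpha(x)-\mathbf E_\alpha v_\alpha(x)|\le\varepsilon^2wK\qquad\text{for all }x\in\mathcal O. \tag{15}$$
For such an $\alpha$ we verify $g_\alpha(x)=g(x)$ in three cases.

1. Suppose $|v(x)|\le\varepsilon wK$. All cells meeting $B_x$ are near and so retain their label sums. Those meeting $\partial B_x$ are frozen. Hence $v_\alpha(x)=v(x)$.
2. Suppose $|v(x)|>\varepsilon wK$ and $|\eta(x)|\le\sigma/2$. Again all cells meeting $B_x$ are near. Thus $v(x)-\mathbf E_\alpha v_\alpha(x)$ is the sum in (14), with $U$ the union of the unfrozen blocks. Together with (15) this gives $|v_\alpha(x)-v(x)|\le2\varepsilon^2wK<|v(x)|$.
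3. Suppose $|\eta(x)|>\sigma/2$, say $\eta(x)>\sigma/2$. Then $g(x)=+1$, and no frozen cell meets $B_x$. By (12) and the choice of targets, every cell holding a neighbour of $x$ has $s_Q\ge\sigma N(Q)/4$. Hence $v_\alpha(x)\ge\sigma K/4-\varepsilon^2wK>0$.

At least $|\mathcal L|/2$ labellings therefore represent $g$. Combining (11) and (13) gives the optimal complexity term.

**Theorem 2.** *For any choice of priors $\pi$, with probability $1-O(m^{-2})$, uniformly over $K\in\mathcal K$,*
$$\Gamma_\pi\ge(\log2-o(1))\,m\,\Psi_{\mathbb S}(K).$$
*The flat prior attains this bound: with the same probability and uniformity,*
$$\log_2\big|\{\alpha\in\{-1,+1\}^m:\ g_\alpha=g\text{ on }\mathcal O\}\big|=m-(1+o(1))\,m\,\Psi_{\mathbb S}(K).$$

Comparison with (9) shows that the possible gain is a factor of order $\log m$. Once the equivalent labellings are counted exactly, a belief in sparseness gives no advantage to first order. Neither does knowledge of the true distribution.

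## 7 The choice of $K$

Substituting $K=\lambda m^{2/(d+2)}$ in (3) gives
$$\Psi_M(K)=m^{-1/(d+2)}\psi_M(\lambda),\qquad \psi_M(\lambda)=2\int_\Sigma f\;F\!\left(\frac{\lambda^{1/d}}{(\omega f)^{1/d}},\frac{\lambda^{-1/2}}{|\nabla\eta|}\right)ds .$$
Take $\lambda\ne\lambda'$. At $\sqrt{\lambda\lambda'}$, each argument of $F$ is at most $q$ times the average of its values at $\lambda$ and $\lambda'$, for some $q<1$ that does not depend on $s$. Since $F$ is monotone, homogeneous and convex,
$$\psi_M(\sqrt{\lambda\lambda'})\le q\,\frac{\psi_M(\lambda)+\psi_M(\lambda')}2 .$$
Thus the continuous function $\psi_M$ is strictly convex in $\log\lambda$. It has order $\lambda^{1/d}+\lambda^{-1/2}$, so it has a unique minimiser $\lambda_M$. Write $c_M=\psi_M(\lambda_M)>0$.

We next exclude values of $K$ outside $\mathcal K$. A subsample of at most $K$ examples gives a constant classifier. So for $K>m^{1-\beta}$ we have $n_K>m^{1-\beta}$ unless $g$ is constant.

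For $K<m^\beta$ we use the Poisson model. Fix a constant $a$ so large that every ball of radius $ah$ inside $\mathcal O$ holds at least $2K$ objects on average. For small $c$, the set $\{|\eta|\le c/K\}$ stays away from the boundary of $\mathcal O$ and has volume of order $1/K$. Also $hK\to0$. A maximal packing therefore yields at least $c/(Kh^d)=cm/K^2$ disjoint balls $B(z,9ah)\subset\mathcal O$ on which $|\eta|\le1/(2K)$.

In each such ball put $x^\pm=z\pm2ahe_1$. With probability at least $1/4$, each of the two disjoint balls $B(x^\pm,ah)$ holds at least $K$ objects. Given those objects, the events $g(x^+)=+1$ and $g(x^-)=-1$ are independent. Comparison with fair labels shows that each has probability at least $\frac12(1-\frac1{2K})^K\ge\frac14$.

When all these events occur, Lemma 1 gives a crossing $b$ within $3ah$ of $z$, since $x^\pm$ are almost surely regular. Then $\tau(b)\le|b-x^+|+ah\le6ah$, so the pivotal pair lies in $B(z,9ah)$. These trials are independent across the packing. By Chernoff's bound and the third tool, typically at least $cm/K^2$ pivotal objects satisfy $|\eta|\le1/2$. Each of their labels has conditional probability at most $3/4$, so Lemma 1 and (10) give
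$$n_K\ge cm^{1-2\beta},\qquad\Gamma_\pi\ge cm^{1-2\beta}.$$
By the choice of $\beta$, these bounds are of larger order than $m^{(d+1)/(d+2)}$.

Finally, consider the empirical risk for $K\in\mathcal K$. The classifier $g$ agrees with the Bayes rule outside $T_1$, a set of probability $O(w\log m)$. Apply Hoeffding's inequality to this set and to the errors of the Bayes rule. Typically,
$$R(g)=R^*+O(w\log m),\qquad R_{\rm emp}(g)=R^*+O(w\log m). \tag{16}$$
These errors are $o(\sqrt w)$, so for fixed $\delta$ the value of (1) is $R^*+(1+o(1))\sqrt{\Gamma/(2m)}$. By Theorem 2 and (9), a minimiser of this value minimises $\Psi_{\mathbb S}$ for the flat prior, and $\Psi_{\mathbb B}$ for the sparse estimate, up to a factor $1+o(1)$. Uniqueness of $\lambda_M$ now gives the following result.

**Theorem 3.** *Fix $\delta\in(0,1)$ and any choice of priors $\pi$. With probability $1-O(m^{-2})$ the following hold.*

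*(a) For every odd $K\le m$ for which $g$ is not constant,*
$$m-r_K\ge(c_{\mathbb B}-o(1))\,m^{(d+1)/(d+2)}.$$
*For every odd $K\le m^{1-\beta}$,*
$$\Gamma_\pi\ge(c_{\mathbb S}\log2-o(1))\,m^{(d+1)/(d+2)}.$$
*Both constants are attained, the second by the flat prior.*

*(b) With $\Gamma=\inf_S\Gamma_S$, every minimiser of (1) over $\mathcal K$ satisfies $K\sim\lambda_{\mathbb B}m^{2/(d+2)}$, and the minimum is*
$$R^*+(1+o(1))\sqrt{\frac{c_{\mathbb B}\log m}{2d+4}}\;m^{-1/(2d+4)}.$$

*(c) With the flat prior, every minimiser of (1) over $\mathcal K$ satisfies $K\sim\lambda_{\mathbb S}m^{2/(d+2)}$, and the minimum is*
$$R^*+(1+o(1))\sqrt{\frac{c_{\mathbb S}\log2}{2}}\;m^{-1/(2d+4)}.$$
*No prior gives a smaller leading constant over $\mathcal K$.*

The two sides of the bowl have different causes. For small $K$, label noise spreads the decision boundary over a band of width $K^{-1/2}$. For large $K$, the boundary is well localised, but reproducing it requires every example within a distance of order $(K/m)^{1/d}$.

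Balancing the two widths gives the order of $K$ that is minimax optimal for Lipschitz problems. In this sense redundancy does guide model selection. It does not adapt to further smoothness. Under the expansion quoted in the Introduction, a deterministic $K$ of the selected order has expected excess risk of order $m^{-2/(d+2)}$, while the best choice achieves $m^{-4/(d+4)}$.

## 8 Conclusions and Future Work

We have determined the redundancy of $K$-NN, and the best complexity term that any prior can assign to it, to first order. Both the number of non-redundant examples and the complexity term are bowl-shaped in $K$, which supplies the preference for $K>1$ that Graepel and Herbrich asked for. Their complexity term can be improved by a logarithmic factor and no more. Even then the bound exceeds the Bayes risk by order $m^{-1/(2d+4)}$, whereas (16) shows that the true generalisation gap at the selected $K$ is $O(m^{-1/(d+2)}\log m)$.

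Our results are asymptotic in fixed dimension, and they assume that the Bayes boundary avoids the boundary of the object space. It would be useful to have versions for growing dimension, and numerical values for the Gaussian maxima in (3).

The lower bounds rest on reproducing the classifier exactly. They do not cover posteriors spread over classifiers that agree with $K$-NN on most objects, so such posteriors remain a possible route to tighter PAC-Bayesian guarantees.
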